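# The Best Averaging Weights for Distributed Resource Allocation on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Iiduka's projected proximal and subgradient algorithms for network utility maximization, every source and link averages a full copy of the rate vector. We ask how small the worst-case error per source after $k$ rounds can be if weights and step sizes are designed from the routing alone. We assume bounded degrees, a zero start, and normalized Lipschitz concave utilities of each source's own rate. For a fixed doubly stochastic weight matrix and a constant step size, we determine the answer on every network, up to constants for the proximal algorithm and a logarithmic factor for the subgradient algorithm. It is the value of a graph fragmentation problem. With a fixed matrix and arbitrary step sizes, size-independent convergence is possible exactly on hyperfinite families. If the weights may switch and any two users may communicate, the proximal algorithm achieves it on all bounded-degree networks. In the worst case, however, every design needs $\exp(\Omega(1/\epsilon))$ rounds for error $\epsilon$.**

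***Index Terms*—Distributed optimization, hyperfinite graph, network utility maximization, random walk, weight design.**

## I. Introduction

The network utility maximization (NUM) problem asks for source rates of greatest total utility under link capacity constraints. Iiduka [1] solves it for nonsmooth utilities with two algorithms of the constrained-consensus type [2]. Sources and links are both treated as users. Each user averages its neighbors' copies of the whole rate vector, and then corrects the few coordinates that concern it.

The convergence theorems in [1] leave the averaging weights largely free. The usual advice is to make them mix quickly [3], because the standard bounds improve with the spectral gap [4], [5]. In NUM, however, fast mixing has a cost. Only source $s$ pushes coordinate $s$ toward higher utility, and averaging spreads that push over users who have no interest in it.

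Our objective is to find what the *best* weights can achieve. This question separates the two kinds of information in [1]: the designer knows the routing, but not the private utilities and capacities. We measure lost utility plus overload, per source, at the last iterate. Throughout, degrees are bounded, the data are normalized, and the algorithms start at zero.

The paper has three contributions.

First, consider a fixed weight matrix and a constant step size. The best error of the proximal algorithm after $k$ rounds has the order of

$$\min\Big\{\text{fraction of sources deleted}+\sqrt{(\text{mean size of the remaining pieces})/k}\Big\}$$

on every network (Theorem III.1(i)). Nearly disconnected weights attain this order. It is $k^{-1/(d+2)}$ on large $d$-dimensional grids, whereas complete averaging has constant error until $k$ is comparable to the number of users.

Second, no step-size rule removes the need to fragment. With a fixed matrix, either algorithm can converge at a size-independent rate if and only if the family of networks is hyperfinite (Corollary III.1 and Theorem III.3).

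Third, switching weights do remove it. With unrestricted communication, they give the proximal algorithm a size-independent rate on every bounded-degree network. On some networks, no design has error smaller than order $1/\ln k$ (Theorem III.2).

Section II formulates the design problem. Section III states the results and compares them with earlier work. Section IV gives examples, and Appendix A contains the proofs.

### A. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm, $P_C$ for the projection onto $C$, $\mathrm d(\cdot,C)$ for the distance to $C$, and $a_+:=\max\{a,0\}$. The point $\mathrm{Prox}_f(v)$ minimizes $f+\frac12\|\cdot-v\|^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the degree bound $\Delta$ below.

A family of graphs is *hyperfinite* (see [10]) if, for every $\delta>0$, there is a $q$ such that each graph in the family splits into components of at most $q$ vertices after at most a fraction $\delta$ of its vertices is deleted.

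## II. System Model and Problem Formulation

A *network* consists of a set $\mathcal S$ of $S$ sources, a set $\mathcal L$ of links, and a routing. Source $s$ uses the links $\mathcal L(s)$, and link $l$ carries the sources $\mathcal S(l)$. The set of users is $\mathcal V:=\mathcal S\cup\mathcal L$, and $V:=|\mathcal V|$.

The *source–link graph* joins $s$ to each $l\in\mathcal L(s)$. The *conflict graph* $\mathcal H$ has vertex set $\mathcal S$, with $s\sim s'$ when the distinct sources $s,s'$ share a link.

### A. Capacity Constraints

Given capacities $c_l\ge0$ and maximum rates $M_s$, put

$$C_l:=\Big\{x\in\mathbb R^S:\sum_{s\in\mathcal S(l)}x_s\le c_l\Big\},\qquad C_s:=\{x\in\mathbb R^S:0\le x_s\le M_s\},$$

and $C:=\bigcap_{i\in\mathcal V}C_i$. The overload of link $l$ is $o_l(x):=(\sum_{s\in\mathcal S(l)}x_s-c_l)_+$.

**Assumption II.1** *For all $s$ and $l$, we have $1\le|\mathcal L(s)|\le\Delta$, $1\le|\mathcal S(l)|\le\Delta$, and $0<M_s\le1$.*

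### B. Utility Function

**Assumption II.2** *The utility of source $s$ is $u_s(x_s)$, where $u_s:\mathbb R\to\mathbb R$ is concave and $1$-Lipschitz.*

After rescaling and extension outside $[0,M_s]$, this covers the logarithmic and capped linear utilities of [1]. Put $U(x):=\sum_su_s(x_s)$. Let $x^\star$ maximize $U$ over $C$, with value $U^\star$.

### C. Weight Design Problem

An *instance* is a choice of the private data $(u_s,M_s,c_l)$. For a rate vector $r\in\prod_s[0,M_s]$, define

$$\mathrm{err}(r):=\frac1S\Big(|U^\star-U(r)|+\sum_{l\in\mathcal L}o_l(r)\Big).$$

User $i$ holds $x_i(t)=(x_{i,s}(t))_{s\in\mathcal S}$ at time $t$. As in the experiments of [1], we evaluate the rates that the sources assign to themselves, $r(t):=(x_{s,s}(t))_{s\in\mathcal S}$.

**Problem II.1** *Given a network and a horizon $k\ge1$, choose weights and step sizes to minimize the supremum of $\mathrm{err}(r(k))$ over all instances.*

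For $D\subset\mathcal S$, let $K$ range over the components of $\mathcal H-D$, and define

$$\chi(D):=\frac1S\sum_K|K|^2,\qquad \Phi(k):=\min_{D\subset\mathcal S}\left\{\frac{|D|}S+\sqrt{\frac{\chi(D)}k}\right\}.$$

Taking $D=\mathcal S$ and $D=\emptyset$ shows that $\Phi(k)\le\min\{1,\sqrt{S/k}\}$. Minimizing $\chi(D)$ for a given $|D|$ is the sum-of-squares partition problem of [11].

## III. Distributed Optimization Algorithms

### A. Assumptions

**Assumption III.1** *All users start at $x_i(0)=0$. A design consists of doubly stochastic matrices $W(t)=(w_{ij}(t))_{i,j\in\mathcal V}$ and step sizes $\alpha_t>0$ for $0\le t<k$. It may depend on the network and on $k$, but not on the instance.*

We do not restrict the support of $W(t)$, so the lower bounds hold for every communication graph. The infimum in Problem II.1 is denoted by

- $E_{\rm const}(k)$ when the matrix and the step size are both constant in time;
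- $E_{\rm fix}(k)$ when the matrix is constant and the step sizes are arbitrary;
- $E_{\rm sw}(k)$ when both may vary.

Thus $E_{\rm sw}\le E_{\rm fix}\le E_{\rm const}$.

### B. Projected Proximal Algorithm

**Algorithm 1** [1]. In round $t$, each user computes $v_i(t):=\sum_jw_{ij}(t)x_j(t)$. Then

$$x_s(t+1):=P_{C_s}\big(\mathrm{Prox}_{-\alpha_tu_s}(v_s(t))\big),\qquad x_l(t+1):=P_{C_l}(v_l(t)),$$

where the proximity operator acts on coordinate $s$.

**Theorem III.1** *Under Assumptions II.1, II.2, and III.1, Algorithm 1 has the following properties on every network and for every $k\ge1$.*

(i) *We have*
$$\frac{\Phi(k)}{54\Delta^4}\le E_{\rm const}(k)\le11\Delta^2\,\Phi(k).$$
*The upper bound is achieved by a symmetric matrix that is positive exactly on the diagonal and on the edges of the source–link graph.*

(ii) *If $E_{\rm fix}(k)<\epsilon\le1$, then some $D\subset\mathcal S$ satisfies $|D|\le12\Delta^4\epsilon S$ and $\chi(D)\le49\Delta^4k$.*

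When the source–link graph is connected, the matrix in (i) meets all the communication assumptions of [1]. Directed weights and additional communication edges can improve on it by at most a constant factor.

**Corollary III.1** *Under the same assumptions, the following are equivalent for a family of networks with a common bound $\Delta$:*

(a) *the conflict graphs form a hyperfinite family;*

(b) *$E_{\rm const}(k)\to0$ uniformly over the family;*

(c) *$E_{\rm fix}(k)\to0$ uniformly over the family.*

The next theorem shows that this characterization depends on the matrix being fixed.

**Theorem III.2** *Under Assumptions II.1, II.2, and III.1, Algorithm 1 has the following properties.*

(i) *There is a constant $A_\Delta$ such that $E_{\rm sw}(k)\le\epsilon$ on every network whenever $0<\epsilon\le1/2$ and $\ln k\ge A_\Delta\epsilon^{-2}\ln(1/\epsilon)$. The design has a constant step size, and may use communication between any two users.*

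(ii) *There are absolute constants $A,a>0$ with the following property. Let $k\ge2$, and let the sources and links be the vertices and edges of a $5$-regular graph of girth at least $A\ln k$. Then $E_{\rm sw}(k)\ge a/\ln k$.*

Graphs as in (ii) exist for every $k$, since there are $5$-regular graphs of arbitrarily large girth [20].

### C. Projected Subgradient Algorithm

**Algorithm 2** [1]. Proceed as in Algorithm 1, but replace the proximal step by adding $\alpha_tg$ to coordinate $s$ of $v_s(t)$. Here $g$ is any supergradient of $u_s$ at $v_{s,s}(t)$.

**Theorem III.3** *Under Assumptions II.1, II.2, and III.1, Algorithm 2 satisfies*

$$\Phi(k)\lesssim E_{\rm const}(k)\lesssim\Phi\Big(\frac k{1+\ln k}\Big).$$

*Theorem III.1(ii), Corollary III.1, and Theorem III.2(ii) also hold for Algorithm 2.*

### D. Existing Results on Network Dependence

The bounds in [4], [5] are expressed through mixing rates. The network-independent bound of Olshevsky [6] holds after a network-dependent transient. Vogels et al. [7] go beyond the spectral gap and cover infinite graphs, for workers that sample from a common distribution. These results bound the error for given weights, whereas our lower bounds hold for all weights on the given network.

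Bianchi and Grammatico [8] address the cost of full copies by changing the algorithm, so that each agent stores only selected coordinates. Theorem III.2(ii) shows that tuning the algorithms of [1] cannot substitute for such a change.

The closest result in form to Corollary III.1 is due to Hutchcroft, Rospuskova, and Tamuz [9]. They characterize efficient local coordination in a network game by amenability. Their obstruction applies to all local action-symmetric strategies. Ours comes from the averaging itself, since the local iteration (8) below approximately solves NUM on every bounded-degree network.

Several tools in our proofs are borrowed. The upper bounds use the penalty interpretation of consensus methods [12], the suffix-averaging argument of [13], and the incremental proximal method [14]. The switching design adapts the neighborhood simulation of Parnas and Ron [15]. Graphs of large girth are standard in locality lower bounds [16]. Lemma A.3 follows the pattern of sequential random clustering [17], with ranges of random walks in place of balls.

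The main new step is Lemma A.2. It forces the random walk of any accurate design to travel between competing sources with probability close to one, on average.

## IV. Examples

*Grids.* Let the sources and links be the vertices and edges of the grid $\{1,\dots,n\}^d$, with $n\ge2$ and $\Delta=2d$. For Algorithm 1,

$$E_{\rm const}(k)\asymp\min\big\{k^{-1/(d+2)},\sqrt{S/k}\big\}.$$

For the upper bound, delete every $q$th hyperplane in each direction, where $q=\lceil k^{1/(d+2)}\rceil$. This gives $|D|/S\le d/q$ and $\chi(D)\le q^d$.

For the lower bound, we may assume that $|D|\le S/2$ and $\chi(D)<S/4$. Every component $K$ then has at most $S/2$ vertices, so it has $\gtrsim|K|^{1-1/d}$ boundary edges [19]. All of these end in $D$. At least $S/4$ sources lie in components of size at most $4\chi(D)$. Hence $|D|/S\gtrsim\chi(D)^{-1/d}$, and minimizing over $\chi(D)$ gives the claim.

*Planar conflict graphs.* Deleting $O(S/\sqrt q)$ vertices of a planar graph leaves components of size at most $q$ [18]. Hence $E_{\rm const}(k)\lesssim k^{-1/4}$ for Algorithm 1. The square grid shows that this exponent is sharp.

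*Expanders.* Suppose that at least $\gamma|K|$ edges of $\mathcal H$ leave every set $K$ with $|K|\le S/2$. Then $\chi(D)<S/4$ implies $\gamma(S-|D|)\le\Delta^2|D|$. By Theorem III.1(ii), $E_{\rm fix}(k)$ is bounded below by a positive constant depending on $\gamma$ and $\Delta$ for all $k<S/(196\Delta^4)$. With switching weights, Algorithm 1 reaches any given accuracy in a number of rounds independent of $S$.

*Complete averaging.* Let $w_{ij}=1/V$ and let the step size be constant. In (5) and (6) below we then have $G_s\le1+2k/V$. The worst-case error is therefore $\gtrsim\min\{1,\sqrt{V/k}\}$ on every network.

## V. Conclusion

On bounded-degree networks, choosing a fixed weight matrix for the algorithms of [1] amounts to cutting the conflict graph into small pieces. For Algorithm 1 with a constant step size, this correspondence gives the exact order of the error. Switching weights overcome the resulting barrier, at a worst-case cost that is at least exponential in $1/\epsilon$.

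We have not determined the exact order of $E_{\rm fix}$, and the two exponents in Theorem III.2 do not match. It is also open whether Theorem III.2(i) holds when communication is confined to the source–link graph.

## Appendix A: Proofs of Theorems III.1–III.3

Each link shares a source with fewer than $\Delta^2$ other links. We fix a coloring of the links with $\Delta^2$ colors in which links of equal color share no source.

**Lemma A.1** *The following hold for both algorithms.*

(i) *All entries $x_{i,s}(t)$ lie in $[1-\Delta,1]$.*

(ii) *$S\,\mathrm{err}(r)\le U^\star-U(r)+3\sum_lo_l(r)$ for every $r\in\prod_s[0,M_s]$.*

(iii) *Put $v:=v_{s,s}(t)$ and $r':=r_s(t+1)$. There is a $g\in[-1,1]$ such that $r'=P_{[0,M_s]}(v+\alpha_tg)$ and*
$$u_s(y)\le u_s(r')+g(y-r')+\tau\alpha_t\qquad(y\in\mathbb R),$$
*where $\tau=0$ for Algorithm 1 and $\tau=2$ for Algorithm 2.*

(iv) *If real numbers $a_1,\dots,a_k$ and $\beta\ge0$ satisfy $\sum_{t=j}^k(a_t-a_j)\le\beta(k-j+1)$ for all $j$, then $a_k\le\frac1k\sum_ta_t+\beta(1+\ln k)$.*

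*Proof:* (i) Averaging preserves the interval, and a source writes a value in $[0,1]$. A link only lowers entries. When it does so, the affected entries afterwards sum to $c_l\ge0$, so each is at least $1-\Delta$.

(ii) Treat the links in turn, lowering the rates on link $l$ by a total of at most $o_l(r)$. This produces a point of $C$. Hence $U(r)-U^\star\le\sum_lo_l(r)$, which implies the claim.

(iii) In Algorithm 1, $r'$ minimizes the univariate convex function $-\alpha_tu_s+\frac12(\cdot-v)^2$ on $[0,M_s]$. Its optimality condition supplies a suitable supergradient $g$ at $r'$.

In Algorithm 2, suppose first that $v$ is farther than $\alpha_t$ from $[0,M_s]$. Every $g\in[-1,1]$ then gives the same $r'$, so we may take a supergradient at $r'$. Otherwise $|r'-v|\le\alpha_t$, and the supergradient used at $v$ satisfies the inequality.

(iv) Let $m_j$ be the mean of $a_j,\dots,a_k$. Since $a_j\ge m_j-\beta$, we have $m_{j+1}\le m_j+\beta/(k-j)$. Now sum over $j<k$. □

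*Proof of the upper bounds in Theorems III.1(i) and III.3:* Fix $D$. Since $\mathrm{err}\le1+\Delta$ always holds, we may assume that $D\ne\mathcal S$. Let the step size be $\alpha$. For $l\in\mathcal L(s)$, set

$$w_{sl}=w_{ls}:=\begin{cases}1/(2\Delta)&(s\notin D),\\ \min\{1/(2\Delta),\ \alpha^2/(\Delta S)\}&(s\in D).\end{cases}$$

Put the remaining mass on the diagonal. Then $0\preceq I-W\preceq I$.

For $X=(x_i)_{i\in\mathcal V}$, write $r(X):=(x_{s,s})_s$ and define

$$\mathcal E(X):=\sum_s\sum_{l\in\mathcal L(s)}w_{sl}\|x_s-x_l\|^2=\langle X,(I-W)X\rangle,$$
$$J(X):=\alpha\big(U^\star-U(r(X))\big)+\tfrac12\mathcal E(X).$$

Let $X$ and $X'$ be consecutive iterates, and let $Y\in\prod_iC_i$. The projection inequality and Lemma A.1(iii) give

$$\langle X-X',Y-X'\rangle\le\langle(I-W)X,Y-X'\rangle+\alpha\big(U(r(X'))-U(r(Y))\big)+\tau\alpha^2S.$$

The first term on the right is at most $\frac12\mathcal E(Y)-\frac12\mathcal E(X')+\frac12\|X'-X\|^2$. Therefore

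$$J(X')-J(Y)\le\tfrac12\|X-Y\|^2-\tfrac12\|X'-Y\|^2+\tau\alpha^2S.$$

Sum this inequality from time $0$, and also from each time $j\ge1$ with $Y=X(j)$. Lemma A.1(iv) then yields

$$J(X(k))\le J(Y)+\frac{\|Y\|^2}{2k}+\tau\alpha^2S(2+\ln k).\tag{1}$$

For each component $K$ of $\mathcal H-D$, let $\mathcal V_K$ consist of the sources in $K$ and their links. These sets are disjoint, and $|\mathcal V_K|\le(1+\Delta)|K|$. For $i\in\mathcal V_K$, let $y_i$ equal $x^\star$ on $K$ and zero elsewhere. Put $y_i:=0$ for all other users. Then $Y\in\prod_iC_i$, and

$$\|Y\|^2\le(1+\Delta)S\chi(D),\qquad J(Y)\le\alpha|D|+\alpha^2S.$$

Since $x_l(k)\in C_l$, we have $o_l(r(k))\le\sum_{s\in\mathcal S(l)}|x_{s,s}(k)-x_{l,s}(k)|$. Use Lemma A.1(i) for $s\in D$ and the Cauchy–Schwarz inequality for $s\notin D$. This gives

$$3\sum_lo_l(r(k))\le3\Delta^2|D|+3\Delta\sqrt{2S\,\mathcal E(X(k))}\le3\Delta^2|D|+\frac{\mathcal E(X(k))}{2\alpha}+9\Delta^2\alpha S.$$

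Combining this with (1) and Lemma A.1(ii), we obtain

$$\mathrm{err}(r(k))\le(1+3\Delta^2)\frac{|D|}S+\big(1+9\Delta^2+\tau(2+\ln k)\big)\alpha+\frac{(1+\Delta)\chi(D)}{2\alpha k}.$$

Take $\alpha^2=\chi(D)/k$ for Algorithm 1 and $\alpha^2=\chi(D)/(k(1+\ln k))$ for Algorithm 2. □

All the lower bounds use $M_s=1$ and $u_s(x)=\theta_sx$ with $\theta_s\in[0,1]$. The two algorithms coincide on such instances, so these proofs apply to both. We call a link *idle* if $c_l=\Delta$. By Lemma A.1(i), the projection of an idle link never acts.

For a fixed matrix $W$ and distinct sources $s,s'$, define $\sigma=\sigma^{s,s'}$ by $\sigma_0:=0$ and

$$\sigma_{t+1}(i):=\begin{cases}\min\{1,(W\sigma_t)(s)+\alpha_t\}&(i=s),\\0&(i=s'),\\(W\sigma_t)(i)&(\text{otherwise}).\end{cases}\tag{2}$$

**Lemma A.2** *Suppose that a design with fixed matrix $W$ has worst-case error at most $\epsilon$. Then there are numbers $b_{s,l}\ge\min\{1,\alpha_{k-1}\}$, indexed by the pairs with $s\in\mathcal S(l)$, such that*

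$$\sum_{(s,l)}b_{s,l}\le\Delta^3\epsilon S,\qquad \sigma^{s,s'}_k(s)\le2b_{s,l}\quad(s'\in\mathcal S(l)\setminus\{s\}).\tag{3}$$

*Proof:* Fix a color and an index $j\le\Delta$. For each link $l$ of that color with at least $j$ sources, select its $j$th source $s$, and set $c_l:=0$ and $\theta_s:=1$. All other slopes are zero, and all other links are idle.

In this instance $U^\star=0$. The rates $b_{s,l}:=r_s(k)$ of the selected pairs therefore sum to at most $\epsilon S$. The $\Delta^3$ instances cover every pair once, which proves the first inequality.

Fix a selected pair $(s,l)$. We claim that every user's vector $x$ satisfies, at all times,

$$x_z\le0\quad(z\in\mathcal S(l)\setminus\{s\}),\qquad\sum_{z\in\mathcal S(l)}x_z\ge0.\tag{4}$$

Averaging preserves (4). Source $s$ does not lower coordinate $s$, and any other source in $\mathcal S(l)$ resets its own coordinate to zero. Link $l$ subtracts the nonnegative mean of these coordinates from each of them. No other user changes them, so (4) holds.

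In particular $x_s\ge0$, which gives $b_{s,l}\ge\min\{1,\alpha_{k-1}\}$.

Now put $d_t(i):=x_{i,s}(t)-x_{i,s'}(t)$. By (4), we have $0\le d_t(i)\le2x_{i,s}(t)$. The projection of link $l$ leaves this difference unchanged, so $d_{t+1}(i)=(Wd_t)(i)$ for $i\ne s,s'$. Since $v_{s,s'}(t)\le0$, we also have

$$d_{t+1}(s)\ge\min\{1,(Wd_t)(s)+\alpha_t\}.$$

Induction gives $d_t\ge\sigma_t$, and hence $\sigma_k(s)\le2b_{s,l}$. □

Consider the Markov chain with transition matrix $W$, killed with probability $1/m$ before each step, where $m\ge1$. Let $F(i,j)$ be the probability that it visits $j$ when started at $i$, with $F(i,i)=1$. Let $G_j$ be its expected number of visits to $j$ when started at $j$. Sums over $s\sim s'$ below run over ordered pairs.

**Lemma A.3** *For every $\mathcal A\subset\mathcal S$, there is a set $D'\subset\mathcal A$ such that*

$$|D'|\le3\sum_{\substack{s,s'\in\mathcal A\\s\sim s'}}\big(1-F(s,s')\big),\qquad\sum_K|K|^2\le6m\sum_{s\in\mathcal A}\frac1{G_s},$$

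*where $K$ ranges over the components of the subgraph of $\mathcal H$ induced by $\mathcal A\setminus D'$.*

*Proof:* Run killed walks one after another until all of $\mathcal A$ has been visited. Start each walk at the first unvisited source of $\mathcal A$. Assign each source of $\mathcal A$ to the first walk that visits it. This partitions $\mathcal A$ into classes.

Consider the first moment at which one of two sources $s,s'$ is visited, and suppose that it is $s$. By the strong Markov property, they end in the same class with conditional probability $F(s,s')$. Thus they are separated with probability at most $(1-F(s,s'))+(1-F(s',s))$. They share a class with probability at most $F(s,s')+F(s',s)$.

Double stochasticity gives

$$\sum_iF(i,j)\,G_j=\sum_{n\ge0}(1-1/m)^n\sum_i[W^n]_{ij}=m.$$

The expected sum of the squared class sizes is therefore at most $2m\sum_{s\in\mathcal A}1/G_s$.

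By Markov's inequality, there is an outcome in which this sum and the number of separated edges are both at most three times their expectations. Let $D'$ contain one endpoint of each separated edge. Every remaining component lies within a class. □

*Proof of the lower bound in Theorem III.1(i):* Let $(W,\alpha)$ have worst-case error $\epsilon$, and take $m=2k$. There are at least $S$ pairs $(s,l)$, so Lemma A.2 gives

$$\min\{1,\alpha\}\le\Delta^3\epsilon.\tag{5}$$

Next, make all links idle and set $\theta_s:=\frac14\min\{1,1/(\alpha G_s)\}$. Since $(1-1/m)^n\ge1/2$ for $n\le k$,

$$r_s(k)\le\alpha\theta_s\sum_{n<k}[W^n]_{ss}\le2\alpha\theta_sG_s\le\tfrac12.$$

The utility lost is $\sum_s\theta_s(1-r_s(k))$. Consequently,

$$\sum_s\min\Big\{1,\frac1{\alpha G_s}\Big\}\le8\epsilon S.\tag{6}$$

Put $\mathcal A:=\{s:\alpha G_s\ge1\}$. We claim that

$$1-F(s,s')\le12\,b_{s,l}\qquad(s\in\mathcal A,\ l\in\mathcal L(s),\ s'\in\mathcal S(l)\setminus\{s\}).\tag{7}$$

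Start the walk at $s$. Let $N$ count the visits to $s$ that the unkilled walk makes among its first $k$ positions and before it reaches $s'$. Induction on (2), using Jensen's inequality at $s$, gives $\mathbb E\min\{1,\alpha N\}\le\sigma_k(s)$.

Let $\tilde N$ count all the visits to $s$ that the killed walk makes before it reaches $s'$. Split time into blocks of length $k$. The walk survives to block $j\ge0$ with probability at most $e^{-j/2}$, independently of its path. Apply the strong Markov property at the first visit to $s$ in each block. By subadditivity of $y\mapsto\min\{1,\alpha y\}$ and (3),

$$\mathbb E\min\{1,\alpha\tilde N\}\le\sum_{j\ge0}e^{-j/2}\,\sigma_k(s)\le6b_{s,l}.$$

The variable $\tilde N$ is geometric. If $\mu$ is its mean, then $\mathbb E\tilde N^2\le2\mu^2$. Applying $\min\{1,y\}\ge y-y^2/4$ to $y=\min\{\alpha,1/\mu\}\tilde N$ gives

$$\mathbb E\min\{1,\alpha\tilde N\}\ge\tfrac12\min\{1,\alpha\mu\}.$$

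Finally, $G_s\le\mu+F(s,s')G_s$. For $s\in\mathcal A$, this implies $1-F(s,s')\le\min\{1,\alpha\mu\}$, and (7) follows.

Since $\Phi\le1$, we may assume that $\Delta^3\epsilon<1$. Then $\alpha\le\Delta^3\epsilon$ by (5). Apply Lemma A.3 and put $D:=D'\cup(\mathcal S\setminus\mathcal A)$. By (3), (6), and (7),

$$|D|\le(8+36\Delta^4)\epsilon S,\qquad\chi(D)\le96k\alpha\epsilon\le96\Delta^3k\epsilon^2.$$

Therefore $\Phi(k)\le54\Delta^4\epsilon$. □

*Proof of Theorem III.1(ii):* Take a fixed-matrix design with worst-case error at most $\epsilon$. Let $a_s:=r_s(k)$ in the instance with all links idle and all slopes equal to one. Then $\sum_s(1-a_s)\le\epsilon S$.

In this instance, coordinate $s$ stays in $[0,1]$ and obeys (2) without the reset at $s'$. The map $y\mapsto\min\{1,y+\alpha_t\}$ is nondecreasing and $1$-Lipschitz. By induction, $x_{i,s}(t)-\sigma_t(i)$ is therefore at most the probability that the unkilled walk from $i$ visits $s'$ among its first $t$ positions.

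Take $m:=k/\epsilon$. The walk is killed within $k$ steps with probability at most $\epsilon$. For distinct $s,s'\in\mathcal S(l)$, (3) now gives

$$1-F(s,s')\le\epsilon+(1-a_s)+2b_{s,l}.$$

Hence $\sum_{s\sim s'}(1-F(s,s'))\le4\Delta^4\epsilon S$.

Let $\mathcal A$ be the set of nonisolated vertices of $\mathcal H$. For $s\in\mathcal A$ and any neighbor $s'$, the probability of never returning to $s$ satisfies

$$1/G_s\le1-F(s,s')F(s',s)\le(1-F(s,s'))+(1-F(s',s)).$$

Thus $\sum_{s\in\mathcal A}1/G_s\le8\Delta^4\epsilon S$. Take $D:=D'$ from Lemma A.3. Isolated sources contribute at most $1$ to $\chi(D)$, so $|D|\le12\Delta^4\epsilon S$ and $\chi(D)\le48\Delta^4k+1$. □

*Proof of Corollary III.1, for both algorithms:* With $\delta$ and $q$ as in the definition of hyperfiniteness, $\Phi(k)\le\delta+\sqrt{q/k}$. The upper bounds thus show that (a) implies (b). Clearly (b) implies (c).

Assume (c), and fix $\epsilon\in(0,1]$. Choose one $k$ with $E_{\rm fix}(k)<\epsilon$ throughout the family, and take $D$ from Theorem III.1(ii). At most $\epsilon S$ sources lie in components larger than $49\Delta^4k/\epsilon$. Deleting these as well proves (a). □

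*Proof of Theorem III.2(i):* We first analyze an iteration on a single vector. We then simulate it with permutation matrices.

*Step 1.* Let $\Lambda$ apply all the link projections, color by color. Let $T$ apply all the source maps of Algorithm 1 with step size $\alpha$. Define

$$z^0:=0,\qquad z^{j+1}:=T(\Lambda z^j).\tag{8}$$

Take $z\in\prod_s[0,M_s]$, and let $\mu_l$ be the length of the move made by link $l$ in computing $\Lambda z$. Links only lower coordinates, so $\Lambda z$ satisfies every link constraint. Moreover, the vector with entries $(z_s-\max_{l\in\mathcal L(s)}o_l(z))_+$ lies in $C$. These two facts and the Cauchy–Schwarz inequality give

$$\mathrm d(z,C)^2\le\Delta\sum_lo_l(z)^2\le\Delta^3\|z-\Lambda z\|^2\le\Delta^4\sum_l\mu_l^2.$$

For $y\in C$, we have $\|\Lambda z-y\|^2\le\|z-y\|^2-\sum_l\mu_l^2$. We also have $\|Tx-y\|\le\|x-y\|+\alpha\sqrt S$ for every $x$. Hence $d_j:=\mathrm d(z^j,C)$ satisfies $d_{j+1}\le(1-\frac12\Delta^{-4})d_j+\alpha\sqrt S$. It follows that

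$$d_j\le2\Delta^4\alpha\sqrt S,\qquad\sum_lo_l(z^j)\le\Delta\sqrt S\,d_j\le2\Delta^5\alpha S.$$

By Lemma A.1(iii), every $y\in C$ satisfies

$$2\alpha\big(U(y)-U(z^{j+1})\big)\le\|z^j-y\|^2-\|z^{j+1}-y\|^2.$$

Put $a_j:=U^\star-U(z^j)$ for $1\le j\le n$. The choice $y=x^\star$ bounds the mean of the $a_j$ by $S/(2\alpha n)$. The choice $y=P_C(z^j)$ gives

$$\sum_{t=j}^n(a_t-a_j)\le\frac{d_j^2}{2\alpha}+(n-j)\sqrt S\,d_j\le2\Delta^8\alpha S(n-j+1).$$

Take $\alpha:=(n(1+\ln n))^{-1/2}$. Lemma A.1(ii) and (iv) yield $\mathrm{err}(z^n)\lesssim\sqrt{(1+\ln n)/n}$. We can therefore fix $n\lesssim\epsilon^{-2}\ln(1/\epsilon)$ such that $\mathrm{err}(z^n)\le\epsilon/2$ for every instance.

*Step 2.* Put $R:=n\Delta^2$. Let $\mathcal B_s$ be the ball of radius $2R+1$ around $s$ in the source–link graph. The *itinerary* of $s$ lists, in order, the operations in the first $n$ passes of (8) that belong to users in $\mathcal B_s$. Source maps commute, so we may put the operation of $s$ last.

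Applying this itinerary to the zero vector produces $z^n_s$ in coordinate $s$. This remains true if operations of users outside $\mathcal B_s$ are inserted arbitrarily. Indeed, those users change no coordinate within distance $2R$ of $s$. By induction, after $j$ of the $R$ color layers, all coordinates within distance $2(R-j)$ agree with (8).

*Step 3.* Put $B:=(\Delta+1)^{2R+1}$. If $V<4B$, then Theorem III.1(i) gives $E_{\rm sw}(k)\lesssim\sqrt{B/k}$, which suffices. Assume that $V\ge4B$.

Each ball has at most $B$ users, and each user lies in at most $B$ balls. The sources can thus be divided into $B^2$ groups, each with pairwise disjoint balls. Every ball has at least two users, so each group has at most $V/2$ members.

Under permutation matrices, the $V$ vectors move between users without mixing. Label $S$ of these vectors by the sources, and let the groups take turns. During a turn, each vector of the group follows its itinerary, one user per round, omitting the last operation. These vectors occupy distinct users.

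In every round, the other vectors must be matched to the other users so that vector $s$ avoids $\mathcal B_s$. Both sides of this matching problem have the same size, which is at least $V/2\ge2B$. Each vertex has at most $B$ forbidden partners, so it is adjacent to at least half of the other side. Hall's theorem provides a perfect matching.

All turns finish within $nB^3$ rounds. Additional rounds can be filled in the same way, with no group active. In the last round, send each vector $s$ to source $s$, and send the unlabeled vectors to the links.

By Step 2, $r(k)=z^n$ whenever $k>nB^3$. The schedule depends only on the network, and $\ln(nB^3)\lesssim n$. This proves the claim.

The weights can also be made positive, so that the connectivity and weight conditions of [1] hold. Mix each permutation matrix with a fraction $\eta$ of complete averaging. By nonexpansiveness and Lemma A.1(i), this changes each $x_i(k)$ by at most $k\eta\Delta\sqrt S$, uniformly over instances. □

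*Proof of Theorem III.2(ii):* Here $\Delta=5$. Let $h$ be the least positive even integer with $2^h\ge30k\sqrt{2h+2}$. Then $h\lesssim\ln k$, and we choose $A$ so that the girth exceeds $2h+2$.

Fix any design, and let $\epsilon$ be its worst-case error. Consider the walk that starts at $s$ and uses the transition matrices $W(k-1),W(k-2),\dots$ in this order. Let $p(s,z)$ be the probability that it visits $z$ among its first $k$ positions. Then $\sum_zp(s,z)\le k$.

We greedily select vertex-disjoint paths $s_0,\dots,s_{2h+1}$ in $\mathcal H$ such that

$$p(s_h,s_0)+p(s_h,s_{2h+1})\le3k2^{-h}.\tag{9}$$

While fewer than $S/10$ vertices have been used, the unused vertices span more than $2S$ edges. They therefore contain a subgraph of minimum degree at least $3$. Choose $s_h$ and two of its neighbors in this subgraph.

Nonbacktracking paths of length $h$ through the first neighbor reach at least $2^{h-1}$ distinct endpoints. Those of length $h+1$ through the second reach at least $2^h$. On each side, choose an endpoint that minimizes $p(s_h,\cdot)$. By the girth assumption the two halves form a path, and it satisfies (9). We obtain at least $S/(20(h+1))$ paths.

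Give the links on these paths capacity $1$, and make all other links idle. Consider two instances. In the first, $s_0,\dots,s_{2h}$ have slope one on each path. In the second, $s_1,\dots,s_{2h+1}$ do. All other slopes are zero. Both instances have optimal value $h+1$ per path. Let $r$ and $r'$ be their rate vectors at time $k$.

In the first instance, the unit-slope sources other than $s_h$ form $h$ adjacent pairs. The lost utility plus overload on the path is therefore at least $1-r_{s_h}$. In the second instance, pair the unit-slope sources other than $s_{h+1}$, and also use the link $\{s_h,s_{h+1}\}$. This gives the lower bound $r'_{s_h}$. Hence

$$\sum_{\text{paths}}\big(1-r_{s_h}+r'_{s_h}\big)\le2\epsilon S.\tag{10}$$

The coordinates of one path evolve independently of all other coordinates. Let $d_t(i)$ be the norm of the difference between user $i$'s copies of them in the two instances. Then $d_0=0$, and $d_t(i)\le5\sqrt{2h+2}$ by Lemma A.1(i).

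Every user other than $s_0$ and $s_{2h+1}$ applies the same nonexpansive map to these coordinates in both instances. Such a user satisfies $d_{t+1}(i)\le\sum_jw_{ij}(t)d_t(j)$. Iterating this inequality and using (9), we get

$$|r_{s_h}-r'_{s_h}|\le d_k(s_h)\le15k2^{-h}\sqrt{2h+2}\le\tfrac12.$$

Each term of (10) is thus at least $1/2$, so $\epsilon\ge1/(80(h+1))$. This also completes the proof of Theorem III.3. □

## References

[1] H. Iiduka, *Distributed optimization for network resource allocation with nonsmooth utility functions*, IEEE Trans. Control Netw. Syst., vol. 6, 2019.

[2] A. Nedić, A. Ozdaglar, and P. A. Parrilo, *Constrained consensus and optimization in multi-agent networks*, IEEE Trans. Automat. Control, vol. 55, 2010.

[3] L. Xiao and S. Boyd, *Fast linear iterations for distributed averaging*, Syst. Control Lett., vol. 53, 2004.

[4] J. Duchi, A. Agarwal, and M. Wainwright, *Dual averaging for distributed optimization: Convergence analysis and network scaling*, IEEE Trans. Automat. Control, vol. 57, 2012.

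[5] A. Nedić, A. Olshevsky, and M. G. Rabbat, *Network topology and communication-computation tradeoffs in decentralized optimization*, Proc. IEEE, vol. 106, 2018.

[6] A. Olshevsky, *Asymptotic network independence and step-size for a distributed subgradient method*, arXiv:2003.06739, 2020.

[7] T. Vogels, H. Hendrikx, and M. Jaggi, *Beyond spectral gap: The role of the topology in decentralized learning*, Proc. NeurIPS, 2022.

[8] M. Bianchi and S. Grammatico, *Estimation Network Design framework for efficient distributed optimization*, arXiv:2404.15273, 2024.

[9] T. Hutchcroft, O. Rospuskova, and O. Tamuz, *Local coordination and the geometry of social networks*, arXiv:2602.12571, 2026.

[10] G. Elek, *Finite graphs and amenability*, J. Funct. Anal., vol. 263, 2012.

[11] J. Aspnes, K. Chang, and A. Yampolskiy, *Inoculation strategies for victims of viruses and the sum-of-squares partition problem*, J. Comput. System Sci., vol. 72, 2006.

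[12] K. Yuan, Q. Ling, and W. Yin, *On the convergence of decentralized gradient descent*, SIAM J. Optim., vol. 26, 2016.

[13] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes*, Proc. ICML, 2013.

[14] D. P. Bertsekas, *Incremental proximal methods for large scale convex optimization*, Math. Program., vol. 129, 2011.

[15] M. Parnas and D. Ron, *Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms*, Theoret. Comput. Sci., vol. 381, 2007.

[16] F. Kuhn, T. Moscibroda, and R. Wattenhofer, *Local computation: Lower and upper bounds*, J. ACM, vol. 63, 2016.

[17] G. Calinescu, H. Karloff, and Y. Rabani, *Approximation algorithms for the 0-extension problem*, SIAM J. Comput., vol. 34, 2005.

[18] R. J. Lipton and R. E. Tarjan, *Applications of a planar separator theorem*, SIAM J. Comput., vol. 9, 1980.

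[19] B. Bollobás and I. Leader, *Edge-isoperimetric inequalities in the grid*, Combinatorica, vol. 11, 1991.

[20] P. Erdős and H. Sachs, *Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl*, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe, vol. 12, 1963.
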